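# THE EXACT SMOOTHNESS CONDITION FOR THE PERRY DESCENT CONJUGATE GRADIENT METHOD WITH RESTRICTED SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Xu proved that their Perry descent conjugate gradient method with restricted spectrum drives the gradients to zero under Wolfe line searches, provided that the objective is bounded below and has a Lipschitz gradient. We replace the Lipschitz condition by a necessary and sufficient one. The conclusion holds for all functions bounded below whose gradient has a given concave modulus of continuity $\omega$ if and only if $\omega(t)=o(t^{1/3})$ as $t\downarrow0$. With Hölder exponent $1/3$, the method can fail on a uniformly convex function of two variables, even with strong Wolfe steps. With Hölder exponent $\nu\in(1/3,1)$, the worst-case number of Wolfe steps needed to bring the gradient norm below $\varepsilon$ has the exact order $\varepsilon^{-2(1+\nu)/(3\nu-1)}$. Changing one term in the switching test extends the convergence theorem to every modulus and leaves the method unchanged under exact line searches.

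*Key words and phrases.* conjugate gradient method, spectral analysis, global convergence, modulus of continuity, worst-case complexity.

## 1. Introduction and New Results

Conjugate gradient methods for the unconstrained problem $\min_{x\in R^n}f(x)$ descend from the HS method ([10], Hestenes et al., 1952). They generate points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge1. \tag{1}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

In 1978, Perry ([14]) viewed the direction as the product of a matrix and the negative gradient. The D-L method ([4], Dai et al., 2001) and the CG_DESCENT method ([8], Hager et al., 2005) are closely related to his. In [12], Liu and Xu proposed the directions

$$d_k=-P_kg_k,\qquad P_1=I,\qquad P_{k+1}=I-\frac{s_ky_k^{\mathrm T}}{\eta_k^s}+\frac{c\|y_k\|^2s_ks_k^{\mathrm T}}{(\eta_k^s)^2}, \tag{2}$$

where $c>1/4$, $\eta>0$ and

$$\eta_k^s=\begin{cases}y_k^{\mathrm T}s_k,&\text{if }\|g_k\|^2\ge\eta\alpha_k\|d_k\|^2,\\ \|s_k\|^2,&\text{otherwise.}\end{cases} \tag{3}$$

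This is the RSPDCGs algorithm. We say that step $k$ is of *type I* in the first case of (3), and of *type II* in the second. The main theorem of [12] (Theorem 3.5) states that $\|g_k\|\to0$ under Wolfe line searches if $f$ is bounded below and $\nabla f$ is Lipschitz continuous near the initial level set. Its proof bounds the spectrum of $P_k^{\mathrm T}P_k$ in terms of the Lipschitz constant.

The conclusion $\|g_k\|\to0$ was later obtained for other descent methods ([13], Liu et al., 2014), and complexity bounds are known for restarted methods with Lipschitz gradients ([3], Chan–Renous-Legoubin et al., 2022). The closest work without a Lipschitz condition is [11] (Li et al., 2022). There the conjugate gradient parameter is capped so that the angle between $d_k$ and $-g_k$ stays uniformly below $\pi/2$. The directions (2) obey no such cap.

In this paper we find exactly how much smoothness the RSPDCGs algorithm needs. Let $f$ be bounded below, let $\nabla f$ have a concave modulus of continuity $\omega$ on the initial level set, and put

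$$\ell^-=\liminf_{t\downarrow0}\frac{\omega(t)^3}{t},\qquad \ell^+=\limsup_{t\downarrow0}\frac{\omega(t)^3}{t}.$$

We prove that every infinite run with Wolfe parameters $0<c_1<c_2<1$ satisfies

$$\liminf_{k\to\infty}\|g_k\|^2\le A\ell^-,\qquad \limsup_{k\to\infty}\|g_k\|^2\le A\ell^+,\qquad A=\frac{4c^2\eta}{(4c-1)(1-c_2)}. \tag{4}$$

The theorem of Liu and Xu is the case $\omega(t)=Lt$. Conversely, for all values of the parameters, $\ell^-=0$ is necessary to guarantee $\liminf\|g_k\|=0$ on this class of functions, and $\ell^+=0$ is necessary to guarantee $\|g_k\|\to0$. For $\omega(t)=Lt^\nu$ with $1/3<\nu<1$, we also determine the order of the worst-case iteration count under Wolfe line searches.

The exponent $1/3$ comes from the test in (3). Consider instead

$$\eta_k^s=\begin{cases}y_k^{\mathrm T}s_k,&\text{if }-g_k^{\mathrm T}d_k\ge\eta\alpha_k\|d_k\|^2,\\ \|s_k\|^2,&\text{otherwise.}\end{cases} \tag{5}$$

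We denote the modified algorithm (1), (2), (5) by MRSPDCGs, and define its step types in the same way. Under the assumptions above it satisfies $\|g_k\|\to0$ for *every* $\omega$. With exact line searches it is the linear conjugate gradient method on every quadratic whose Hessian is at least $\eta I$, however ill-conditioned. No method with a fixed angle bound, such as that of [11], has the latter property.

Section 2 gives a spectral inequality for $P_k$. Section 3 proves the convergence and complexity theorems. Section 4 constructs the examples showing that the results for RSPDCGs are sharp, and Section 5 contains some closing remarks.

## 2. Descent Property and Spectral Analysis

We measure the iteration matrices by

$$W_1=1,\qquad W_{k+1}=1+\sqrt c\,\frac{\|s_k\|\|y_k\|}{\eta_k^s},$$

and we put $c_0=1-1/(4c)$. The first inequality below is the known sufficient descent property ([8], [9], [12]). The second compares $P_k^{\mathrm T}P_k$ with the symmetric part of $P_k$.

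**Proposition 2.1.** *Let $P_k$ be defined by (2), with any positive denominators. For every $z\in R^n$,*

$$z^{\mathrm T}P_kz\ge c_0\|z\|^2,\qquad c_0\|P_kz\|^2\le W_k^2\,z^{\mathrm T}P_kz. \tag{6}$$

*Proof.* We can write $P_k=I-ve^{\mathrm T}+cvv^{\mathrm T}$, where $\|e\|=1$ and $W_k=1+\sqrt c\|v\|$. Let $p=v^{\mathrm T}z$, $q=e^{\mathrm T}z$, $\lambda=cp-q$ and $Q=z^{\mathrm T}P_kz$. Then $P_kz=z+\lambda v$ and

$$Q=\|z\|^2-pq+cp^2\ge\|z\|^2-\frac{q^2}{4c}\ge c_0\|z\|^2.$$

Since $p=(\lambda+q)/c$, we also have

$$Q\ge q^2+\frac{\lambda q}{c}+\frac{\lambda^2}{c}\ge\frac{c_0\lambda^2}{c}.$$

Hence $\|P_kz\|\le\|z\|+|\lambda|\|v\|\le W_k(Q/c_0)^{1/2}$. □

**Remark 2.2.** By (6), the eigenvalues of $P_k^{\mathrm T}P_k$ are at most $W_k^4/c_0^2$. For $g_k\ne0$, denote the step length and the downhill slope by

$$t_k=\|s_k\|,\qquad a_k=-g_k^{\mathrm T}d_k/\|d_k\|.$$

Taking $z=g_k$ in (6) gives the first two of the following inequalities, and together they give the third:

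$$a_k\|d_k\|\ge c_0\|g_k\|^2,\qquad c_0\|d_k\|\le W_k^2a_k,\qquad a_k\ge\frac{c_0\|g_k\|}{W_k}. \tag{7}$$

## 3. Global Convergence

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The quotient $\omega(t)/t$ is then nonincreasing. Our assumptions are as follows.

**H1:** $f$ is bounded below, and is of class $C^1$ near $\mathcal L=\{x:f(x)\le f(x_1)\}$.

**H2($\omega$):** $\|\nabla f(x)-\nabla f(\bar x)\|\le\omega(\|x-\bar x\|)$ for all $x,\bar x\in\mathcal L$.

The second assumption holds for some modulus whenever $\mathcal L$ is compact or $\nabla f$ is uniformly continuous on $R^n$.

A *run* is a sequence of iterates whose steps $\alpha_k>0$ satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^{\mathrm T}s_k,\qquad g_{k+1}^{\mathrm T}s_k\ge c_2g_k^{\mathrm T}s_k, \tag{8}$$

with $0<c_1<c_2<1$. It stops if $g_k=0$. The strong Wolfe conditions require in addition that $|g_{k+1}^{\mathrm T}s_k|\le c_2|g_k^{\mathrm T}s_k|$.

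Let $\Delta=f(x_1)-\inf f$. From (8), H1 and H2($\omega$),

$$0<(1-c_2)a_k\le\frac{y_k^{\mathrm T}s_k}{t_k}\le\omega(t_k),\qquad \sum_ka_kt_k\le\frac{\Delta}{c_1}. \tag{9}$$

In particular, by induction, all the denominators $\eta_k^s$ are positive. We use the constants

$$\kappa=c_0(1-c_2),\qquad K=\sqrt c\,\max\{1,1/(\kappa\eta)\},$$

so that $A=c\eta/\kappa$.

**Lemma 3.1.** *Assume H1 and H2($\omega$). Every run of RSPDCGs or MRSPDCGs has the following properties.*

*(a) A step of type I satisfies*
$$a_k\ge c_0\eta t_k,\qquad W_{k+1}\le1+\frac{\sqrt c\,\omega(t_k)}{\kappa\|g_k\|}W_k.$$

*(b) For RSPDCGs, a step of type II satisfies*
$$a_kt_k\ge\frac{c_0\|g_k\|^2}{\eta W_k^2},\qquad W_{k+1}\le1+\Big(\frac{A\,\omega(t_k)^3}{t_k}\Big)^{1/2}\frac{W_k}{\|g_k\|}.$$

*(c) Every step satisfies $W_{k+1}\le1+K\omega(t_k)/t_k$.*

*(d) For any $\varepsilon,M>0$, only finitely many $k$ satisfy both $\|g_k\|\ge\varepsilon$ and $W_k\le M$.*

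*Proof.* (a) The test in (3) reads $\|g_k\|^2\ge\eta t_k\|d_k\|$, which gives $a_k\ge c_0\eta t_k$ by (7). The test in (5) reads $a_k\ge\eta t_k$. By (9),

$$W_{k+1}-1\le\frac{\sqrt c\,\omega(t_k)}{(1-c_2)a_k}, \tag{10}$$

and the last inequality of (7) completes (a).

(b) By (3) and (7), $\|g_k\|^2<\eta t_k\|d_k\|\le\eta t_ka_kW_k^2/c_0$. This is the first claim, and with (9) it gives

$$\kappa\|g_k\|^2\le\eta\,t_k\omega(t_k)W_k^2. \tag{11}$$

Therefore

$$(W_{k+1}-1)^2\le\frac{c\,\omega(t_k)^2}{t_k^2}=\frac{\omega(t_k)^3}{t_k}\cdot\frac{c}{t_k\omega(t_k)}\le\frac{\omega(t_k)^3}{t_k}\cdot\frac{AW_k^2}{\|g_k\|^2}.$$

(c) For type II this follows from the definition of $W_{k+1}$. For type I, insert $a_k\ge c_0\eta t_k$ into (10).

(d) For such $k$, (7) and (9) give $a_k\ge c_0\varepsilon/M$ and $\omega(t_k)\ge\kappa\varepsilon/M$. So $a_kt_k$ is bounded away from zero on these indices, while $\sum a_kt_k<\infty$. □

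The next theorem takes the place of the uniform spectral bound of [12]. Its hypothesis is in the spirit of Property (∗) ([6], Gilbert et al., 1992). Its conclusion bounds the spectrum at an iterate using the gradient norm at that iterate alone.

**Theorem 3.2.** *Assume H1 and H2($\omega$). Let $0<q<1$ and $\gamma,\tau>0$. Suppose that a run of either algorithm satisfies*

$$W_{j+1}\le1+qW_j\quad\text{whenever } t_j\le\tau\text{ and }\|g_j\|\ge\gamma. \tag{12}$$

*Then*

$$W_k\le\frac{1+K\omega(\tau)/\tau}{1-q}\quad\text{whenever }\|g_k\|\ge\gamma+\omega(\tau). \tag{13}$$

*In particular, only finitely many $k$ satisfy $\|g_k\|\ge\gamma+\omega(\tau)$.*

*Proof.* Put $V_j=W_j-1/(1-q)$ and $M=K\omega(\tau)/((1-q)\tau)$. The inequality in (12) says that $V_{j+1}\le qV_j$. Suppose that $\|g_k\|\ge\gamma+\omega(\tau)$ and $V_k>M$. We show that, for $i=0,\dots,k-1$,

$$V_{k-i}>q^{-i}M,\qquad \|x_{k-i}-x_k\|\le(1-q^i)\tau.$$

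This is true for $i=0$. Assume it for some $i\le k-2$, and let $j=k-i-1$. By Lemma 3.1(c),

$$K\omega(t_j)/t_j>q^{-i}M>K\omega(\tau)/\tau.$$

Hence $t_j<\tau$, and then

$$t_j<K\omega(\tau)q^i/M=(1-q)q^i\tau.$$

It follows that $\|x_j-x_k\|\le(1-q^{i+1})\tau$, so H2($\omega$) gives $\|g_j\|\ge\gamma$. Now (12) yields $V_j\ge V_{j+1}/q>q^{-i-1}M$, which completes the induction.

For $i=k-1$ we obtain $V_1>0$, contradicting $W_1=1$. This proves (13). The last claim follows from Lemma 3.1(d). □

### 3.1. The convergence of the RSPDCGs algorithm

**Theorem 3.3.** *Assume H1 and H2($\omega$). Every infinite run of RSPDCGs satisfies (4). In particular, if $\omega(t)=o(t^{1/3})$ as $t\downarrow0$, then every run either stops at a stationary point or satisfies $\|g_k\|\to0$.*

*Proof.* We begin with the upper limit, and may assume $\ell^+<\infty$. Let $\gamma>\sqrt{A\ell^+}$, and choose $q\in(0,1)$ with $q^2\gamma^2>A\ell^+$. By Lemma 3.1(a) and (b), condition (12) holds for all sufficiently small $\tau$. Theorem 3.2 gives $\limsup\|g_k\|\le\gamma+\omega(\tau)$. Let $\tau\downarrow0$ and then $\gamma\downarrow\sqrt{A\ell^+}$.

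For the lower limit, suppose that $\|g_k\|\ge\gamma>\sqrt{A\ell^-}$ for all $k\ge k_0$. We show that $W_k$ is bounded, which contradicts Lemma 3.1(d). If $\omega(t)/t$ is bounded, this follows from Lemma 3.1(c). So assume that $\omega(t)/t\to\infty$ as $t\downarrow0$.

Choose $q\in(0,1)$ with $q^2\gamma^2>A\ell^-$, and $\tau_0>0$ with $\sqrt c\,\omega(\tau_0)\le q\kappa\gamma$. There are arbitrarily small $\tau$ with $A\omega(\tau)^3/\tau<q^2\gamma^2$. Fix one for which

$$M:=1+\sqrt c\,\frac{\omega(\tau)}{\tau}\ge\max\Big\{W_{k_0},\ \frac1{1-q},\ 1+K\frac{\omega(\tau_0)}{\tau_0}\Big\}.$$

Let $k\ge k_0$ and $W_k\le M$. Suppose first that step $k$ is of type I. If $t_k\ge\tau_0$, then $W_{k+1}\le M$ by Lemma 3.1(c). If $t_k<\tau_0$, then $W_{k+1}\le1+qM\le M$ by Lemma 3.1(a).

Suppose next that step $k$ is of type II. If $t_k<\tau$, then (11) would give

$$\gamma^2\le\frac\eta\kappa\,\tau\omega(\tau)M^2=A\frac{\omega(\tau)^3}{\tau}\Big(\frac M{M-1}\Big)^2<\gamma^2,$$

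because $M/(M-1)\le1/q$. So $t_k\ge\tau$, and $W_{k+1}\le1+\sqrt c\,\omega(t_k)/t_k\le M$. By induction, $W_k\le M$ for all $k\ge k_0$. □

### 3.2. The complexity for Hölder continuous gradients

**Theorem 3.4.** *Assume H1 and H2($\omega$) with $\omega(t)=Lt^\nu$ and $1/3<\nu\le1$. There is a constant $C$, depending only on $\nu,L,c,\eta,c_1,c_2$, such that every run of RSPDCGs satisfies*

$$\#\{k:\|g_k\|\ge\varepsilon\}\le C\Delta\,\varepsilon^{-2(1+\nu)/(3\nu-1)},\qquad0<\varepsilon\le1. \tag{14}$$

*Proof.* The positive constants $C_i$ below depend only on the listed quantities. Let $p=2(1-\nu)/(3\nu-1)$, so that the power in (14) is $\varepsilon^{-2-2p}$.

Take $q=1/2$, $\gamma=\varepsilon/4$ and $\tau=\varepsilon^{2/(3\nu-1)}/C_1$. Since $2\nu\ge3\nu-1$, a large $C_1$ ensures both $\omega(\tau)\le\varepsilon/4$ and, by Lemma 3.1, condition (12). Then (13) gives

$$W_j\le C_2\varepsilon^{-p}\quad\text{whenever }\|g_j\|\ge\varepsilon/2.$$

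For these $j$, Lemma 3.1(b), (7) and (9) give

$$a_jt_j\ge\frac{\varepsilon^{2+2p}}{C_3}\ \text{ for type II},\qquad a_jt_j\ge\frac1{C_3}\Big(\frac{\varepsilon}{W_j}\Big)^{1+1/\nu}\ \text{ for both types}. \tag{15}$$

If $\nu=1$, then $p=0$, and (14) follows from the second bound and (9).

Let $\nu<1$, and put

$$\sigma=\nu(1+p)-1=\frac{(1-\nu)^2}{3\nu-1},\qquad m=\Big\lceil\frac2{1-\nu}\Big\rceil.$$

Thus $m\sigma\ge p$. Call step $j$ *poor* if $a_jt_j<\theta\varepsilon^{2+2p}$, where $\theta<1/C_3$ is a small constant independent of $\varepsilon$. We claim that if $\|g_k\|\ge\varepsilon$, then some step with index in $[k,k+m]$ is not poor.

By (15), a poor step with $\|g_j\|\ge\varepsilon/2$ is of type I. So $c_0\eta t_j^2\le a_jt_j<\theta\varepsilon^{2+2p}$. For small $\theta$, H2($\omega$) and Lemma 3.1(a) then give

$$\|y_j\|\le C_4\theta^{\nu/2}\varepsilon^{1+\sigma}\le\frac{\varepsilon}{2m},\qquad W_{j+1}\le1+\lambda W_j,\qquad\lambda:=C_5\theta^{\nu/2}\varepsilon^\sigma\le\frac12.$$

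If the claim fails, induction shows that the run continues with $\|g_j\|\ge\varepsilon/2$ for $k\le j\le k+m$. Moreover, for small $\theta$,

$$W_{k+m}\le2+\lambda^mC_2\varepsilon^{-p}\le3.$$

Since $1+1/\nu\le2+2p$, the second bound in (15) shows that step $k+m$ is not poor, again for small $\theta$. This contradiction proves the claim.

By (9), at most $\Delta/(c_1\theta\varepsilon^{2+2p})$ steps are not poor. Each of them lies in at most $m+1$ of the intervals $[k,k+m]$, and (14) follows. □

### 3.3. The convergence of the modified algorithm

**Theorem 3.5.** *Assume H1 and H2($\omega$) for an arbitrary modulus $\omega$. Every run of MRSPDCGs either stops at a stationary point or satisfies $\|g_k\|\to0$.*

*Proof.* A step of type II now has $t_k>a_k/\eta$. By (7),

$$W_{k+1}\le1+\frac{\sqrt c\,\eta\,\omega(t_k)}{a_k}\le1+\frac{\sqrt c\,\eta\,\omega(t_k)}{c_0\|g_k\|}W_k.$$

Together with Lemma 3.1(a), this shows that for every $\gamma>0$, condition (12) holds with $q=1/2$ and all small $\tau$. Theorem 3.2 completes the proof. □

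**Remark 3.6.** Exact line searches give $-g_k^{\mathrm T}d_k=\|g_k\|^2$, so (3) and (5) coincide. If in addition $f$ is quadratic with Hessian $H\succeq\eta I$, then $-g_k^{\mathrm T}d_k=\alpha_kd_k^{\mathrm T}Hd_k\ge\eta\alpha_k\|d_k\|^2$. All steps are then of type I, and (2) is the HS direction.

No fixed angle bound allows this. For $H=\eta\,\mathrm{diag}(1,m^2)$ and $g_1=(1,1/m)$, the cosine of the angle between $d_2$ and $-g_2$ is $\|g_1\|/(\|g_1\|^2+\|g_2\|^2)^{1/2}$, which tends to zero as $m\to\infty$.

## 4. Worst-Case Examples

This section concerns RSPDCGs in $R^2$, with arbitrary fixed $c>1/4$, $\eta>0$ and $0<c_1<c_2<1$. As in [15] (Powell, 1984) and [1] (Cartis et al., 2010), we prescribe a run first and fit a function to it afterwards.

If $s_k=\lambda e$ with $\lambda>0$, then (2) reads $d_{k+1}=-g_{k+1}+Be$. For type I,

$$B=\frac{y_k^{\mathrm T}g_{k+1}}{e^{\mathrm T}y_k}-\frac{c\|y_k\|^2e^{\mathrm T}g_{k+1}}{(e^{\mathrm T}y_k)^2}, \tag{16}$$

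which does not involve $\lambda$. For type II,

$$B=\frac X\lambda-\frac Z{\lambda^2},\qquad X=\frac{y_k^{\mathrm T}g_{k+1}}{\|e\|^2},\qquad Z=\frac{c\|y_k\|^2e^{\mathrm T}g_{k+1}}{\|e\|^4}. \tag{17}$$

If the gradients, $e$ and $B$ are prescribed and $BZ<0$, then (17) has a unique positive root, and

$$\lambda=z\,|Z/B|^{1/2},\qquad|z-1|\le|z-1/z|=|X|/|BZ|^{1/2}. \tag{18}$$

### 4.1. Failure for a uniformly convex function

**Theorem 4.1.** *There are a uniformly convex function $f\in C^1(R^2)$, whose gradient is Hölder continuous with exponent $1/3$ on bounded sets, and a run of RSPDCGs with strong Wolfe steps that converges to a point $x_*$ with $\|\nabla f(x_*)\|=1$.*

*Proof.* Fix $r\in(c_1,c_2)$, and define $\mu>0$ by

$$r^3(1-r)\Big(\frac{cr}{\mu(1-r^3)}\Big)^{1/2}=\frac2\eta.$$

Let $h>0$ be small. The symbol $\sim$ means that the ratio tends to $1$ as $h\downarrow0$, uniformly in $k$.

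*Step 1: the steps $k\ge3$.* For $k\ge2$ put $h_k=hr^{k-2}$, $m_k=\mu h_k^3$, $e_k=(1,m_k)$, and

$$g_{k+1}=(-h_{k+1},\,1-h_{k+1}^6),\qquad B_k=\frac{1-h_{k+1}^6+m_{k+1}h_{k+1}}{m_k-m_{k+1}}\sim\frac1{\mu(1-r^3)h_k^3}.$$

Then $d_{k+1}:=-g_{k+1}+B_ke_k=(B_k+h_{k+1})e_{k+1}$. For $k\ge3$,

$$e_k^{\mathrm T}g_k\sim-h_k,\quad e_k^{\mathrm T}g_{k+1}\sim-rh_k,\quad\|y_k\|\sim(1-r)h_k,\quad y_k^{\mathrm T}g_{k+1}=O(h_k^2).$$

By (18), equation (17) with $e=e_k$ and $B=B_k$ has a root

$$\lambda_k\sim(1-r)\big(cr\mu(1-r^3)\big)^{1/2}h_k^3.$$

Set $s_k=\lambda_ke_k$. Then $\eta\|s_k\|\|d_k\|\sim\eta\lambda_kB_{k-1}\sim2$, whereas $\|g_k\|\sim1$. So these steps are indeed of type II.

*Step 2: the first two directions.* Let $u=e_2/\|e_2\|$ and $v=(-m_2,1)/\|e_2\|$. For $M>0$, put

$$g_1=-hu-\frac{h^2}Mv,\qquad g_2=-hu+Mv,\qquad d_1=-g_1.$$

Since $g_1^{\mathrm T}g_2=0$, a first step of type I gives

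$$d_2=-g_2+\frac{\|g_2\|^2}{\|g_1\|^2}d_1=\Big(h+\frac{M^2}h\Big)u.$$

Write $M=\beta/h$. We have $u^{\mathrm T}g_3\sim-rh$ and $u^{\mathrm T}y_2\sim(1-r)h$. So the coefficient (16), for $k=2$ and $e=u$, is continuous in $\beta$ and is $\sim cr\beta^2/((1-r)^2h^3)$, uniformly for $\beta$ in compact subsets of $(0,\infty)$. By the intermediate value theorem it equals $B_2\|e_2\|$ for some $\beta$ bounded away from $0$ and $\infty$. With this choice, a second step of type I produces the direction $d_3$ of Step 1.

Let $u_k=d_k/\|d_k\|$. Then $u_1=u+O(h^2)$, and $u_k=u+O(h^3)$ for $k\ge2$. Hence

$$g_1^{\mathrm T}u_k\sim-h,\quad g_3^{\mathrm T}u_k\sim-rh\quad(k\ge1),\qquad g_2^{\mathrm T}u_k\sim-h\quad(k\ge2),\qquad g_2^{\mathrm T}u_1=0. \tag{19}$$

From now on $h$ is fixed and sufficiently small.

*Step 3: the function.* Put $x_3=0$, $x_{k+1}=x_k+s_k$ and $x_k=(\xi_k,\zeta_k)$ for $k\ge3$. Both coordinates increase strictly, and $x_k$ has a limit $x_*=(\xi_*,\zeta_*)$.

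Let $F'$ interpolate the points $(\xi_k,-h_k)$ linearly, and let $G'$ interpolate the points $(\zeta_k,1-h_k^6)$ linearly. Extend both continuously, with slope $1$ outside $[0,\xi_*]$ and $[0,\zeta_*]$ respectively. On the $k$th piece the slope of $G'$ is comparable to $1$. That of $F'$ is comparable to $h_k^{-2}$, and so to $(\xi_*-\xi)^{-2/3}$. Thus $f_0(\xi,\zeta)=F(\xi)+G(\zeta)$ is uniformly convex, and integration shows that its gradient is $1/3$-Hölder on bounded sets. Also $\nabla f_0(x_k)=g_k$ for $k\ge3$.

Put $x_2=x_3-\rho u_2$, $x_1=x_2-\rho u_1$, and $z_i=g_i-\nabla f_0(x_i)$ for $i=1,2$. For small $\rho>0$ the first two steps are of type I. Since $z_i\to g_i-g_3$ as $\rho\downarrow0$, (19) gives, for small $\rho$,

$$z_i^{\mathrm T}u_k<0\quad(k\ge i),\qquad z_2^{\mathrm T}u_1>0.$$

So there is $\theta>0$ such that $z_i^{\mathrm T}(x_j-x_i)\le-\theta$ for $i=1,2$ and all $j\ne i$. Define

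$$f(x)=f_0(x)+\frac1{2\theta}\sum_{i=1}^2\max\{0,\ \theta+z_i^{\mathrm T}(x-x_i)\}^2.$$

This function has the required convexity and smoothness. It satisfies $\nabla f(x_k)=g_k$ for all $k\ge1$, and $\nabla f(x_*)=(0,1)$.

*Step 4: the line search.* For $k\ge2$, the ratio $g_{k+1}^{\mathrm T}s_k/g_k^{\mathrm T}s_k$ is close to $r$, and so lies in $(c_1,c_2)$. This gives the strong curvature condition. By convexity, it also gives

$$f(x_{k+1})-f(x_k)\le g_{k+1}^{\mathrm T}s_k\le c_1g_k^{\mathrm T}s_k.$$

For $k=1$ we have $g_2^{\mathrm T}s_1=0$. For small $\rho$, (19) and $r>c_1$ yield

$$f(x_2)-f(x_1)=f_0(x_2)-f_0(x_1)\le\rho\,\nabla f_0(x_2)^{\mathrm T}u_1\le c_1\rho\,g_1^{\mathrm T}u_1.$$

So every step satisfies the strong Wolfe conditions. □

### 4.2. Sharpness for nonconvex functions

We use the Whitney–Glaeser extension theorem ([7], Glaeser, 1958; [16], Stein, 1970, Chapter VI; see also [5], Fefferman, 2009) in the following form. Let $\omega$ be a modulus and $M>0$. Suppose that distinct points $x_k\in R^2$, numbers $f_k$ and vectors $g_k$ satisfy $|f_k|,\|g_k\|\le M\omega(1)$ and, for all $i,j$, with $R=\|x_j-x_i\|$,

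$$\|g_j-g_i\|\le M\omega(R),\qquad|f_j-f_i-g_i^{\mathrm T}(x_j-x_i)|\le MR\,\omega(R). \tag{20}$$

Then there is $f\in C^1(R^2)$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $|f|\le C_WM\omega(1)$, whose gradient has modulus $C_WM\omega$. Here $C_W$ is an absolute constant.

**Lemma 4.2.** *There is $\delta\in(0,1)$, depending only on $c$, with the following property. Let $\omega$ be a modulus, $\Gamma>0$ and $b=\min\{1,\delta\omega(1)\}$. Let $\tau_k,H_k,\Gamma_k$ be positive sequences of a common length, finite or infinite, such that:*

*(a) $\tau_k$ and $H_k$ are nonincreasing, and in all three sequences the ratio of a term to its predecessor lies in $[1-\delta,1+\delta]$;*

*(b) $(\eta+1/\eta)\tau_k\le\delta H_k$ and $H_k\le\delta\omega(\tau_k)$;*

*(c) $\Gamma_k\le\Gamma$ and $\Gamma\Gamma_k\le\delta\eta H_k^3/\tau_k$;*

*(d) $|\Gamma_{k+1}-\Gamma_k|\le b\tau_k$;*

*(e) $\Gamma_1\le\tau_1\le1$, $\Gamma\le\delta\omega(1)$ and $\sum H_k\tau_k\le\delta\omega(1)$.*

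*Then there are $f\in C^1(R^2)$, with $|f|\le\omega(1)/2$ and with gradient of modulus $\omega$, and a run of RSPDCGs with $\|g_1\|=\eta\tau_1$ and $\|g_k\|\ge\Gamma_k$ for every index $k\ge2$ of the sequences.*

*Proof.* The constants in $O(\cdot)$ depend only on $c$, and $\approx$ means that the ratio is $1+O(\delta)$. Put $E_k=100cH_k^3/\tau_k^2$. By (b) and (c),

$$\tau_k\le\delta H_k,\qquad \frac{H_k}{E_k}\le\delta^2,\qquad\frac{\Gamma\Gamma_k}{E_k}\le\delta^2H_k,\qquad\frac{\Gamma_k}{E_k}\le\delta^2. \tag{21}$$

The last of these follows by multiplying the preceding two.

*Step 1: gradients and directions.* Let $\sigma_k=(-1)^{k+1}$. Put $h_1=\eta\tau_1$, $h_k=H_k$ for odd $k\ge3$, and $h_k=9H_k$ for even $k$. Put $m_k=0$ for odd $k$, and $m_k=\Gamma_k/E_k$ for even $k$. Define

$$g_1=(-h_1,0),\qquad g_k=(-\sigma_kh_k,\Gamma_k)\quad(k\ge2),\qquad e_k=(\sigma_k,-m_k),$$

$$B_k=\frac{\Gamma_{k+1}-m_{k+1}h_{k+1}}{m_k+m_{k+1}}.$$

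By (a) and (21), $B_k\approx E_k$ and $\|e_k\|\approx1$. We have

$$d_1:=-g_1=h_1e_1,\qquad d_{k+1}:=-g_{k+1}-B_ke_k=(B_k+h_{k+1})e_{k+1}.$$

Moreover, $e_k^{\mathrm T}g_k<0$ and $e_k^{\mathrm T}g_{k+1}=h_{k+1}-m_k\Gamma_{k+1}\approx h_{k+1}>0$. So the second Wolfe condition holds.

*Step 2: step lengths.* Apply (17) with $e=e_k$ and $B=-B_k$. The second coordinate of $y_k$ is $O(\tau_k)$ by (a), (d) and (e). Therefore

$$Z\approx c(h_k+h_{k+1})^2h_{k+1},\qquad X=O(H_k^2+\Gamma_k\tau_k).$$

The quantity $|BZ|^{1/2}$ is comparable to $E_k\tau_k$, so $|X|/|BZ|^{1/2}=O(\delta)$ by (21). By (18), the positive roots satisfy

$$\lambda_1\approx2.7\tau_1,\qquad\lambda_k\approx3\tau_k\ \ (k\ge3\text{ odd}),\qquad\lambda_k\approx\tau_k\ \ (k\text{ even}).$$

Set $x_1=0$ and $s_k=\lambda_ke_k$. The first step is of type II, because $h_1<\eta\lambda_1$. For $k\ge2$ and small $\delta$, (b) and (c) give

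$$\|g_k\|^2\le81H_k^2+\Gamma_k^2\le82\delta\eta H_k^3/\tau_k<\tfrac12\eta\tau_kE_k\le\eta\|s_k\|\|d_k\|.$$

So all steps are of type II, and the $d_k$ are the directions of the algorithm. Put $f_1=0$ and $f_{k+1}=f_k+g_k^{\mathrm T}s_k$. These values satisfy the first Wolfe condition.

*Step 3: interpolation.* Let $i<j$, $R=\|x_j-x_i\|$ and $S=\sum_{k=i}^{j-1}\tau_k$. We claim that $S\le7R$. This is clear if $j=i+1$. Otherwise, attach each even index in $[i,j-1]$ to an adjacent odd index in that interval. For small $\delta$, the group of an odd index $k$ contributes at least $(2.7-2-O(\delta))\tau_k\ge\tau_k/2$ to the first coordinate of $x_j-x_i$, and at most $3.5\tau_k$ to $S$. The claim follows. In particular, the points are distinct and $\omega(S)\le7\omega(R)$.

By (b), $H_i\le\delta\omega(S)$. By (d), (e) and concavity,

$$|\Gamma_j-\Gamma_i|\le\delta\omega(1)\min\{S,1\}\le\delta\omega(S).$$

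Hence $\|g_j-g_i\|\le O(H_i)+|\Gamma_j-\Gamma_i|=O(\delta)\omega(R)$.

For $k,l\ge i$, (21) gives $|g_l^{\mathrm T}s_k|\le\lambda_k(h_l+\Gamma m_k)=O(H_i\tau_k)$. Summing over $k$, we obtain for both $l=i$ and $l=j$

$$|f_j-f_i-g_l^{\mathrm T}(x_j-x_i)|=O(H_iS)=O(\delta)R\,\omega(R).$$

Finally, $|f_k|$ and $\|g_k\|$ are $O(\delta)\omega(1)$ by (b) and (e). Thus (20) and the accompanying bounds hold with $M=O(\delta)$. It remains to choose $\delta$ so small that $C_WM\le1/2$. □

**Theorem 4.3.** *Let $\omega$ be a modulus, and let $\delta$ be as in Lemma 4.2. If $\ell^->0$, there are a bounded function $f\in C^1(R^2)$ with gradient of modulus $\omega$ and an infinite run of RSPDCGs such that*

$$\liminf_{k\to\infty}\|g_k\|^2\ge\tfrac12\delta^4\min\{\eta\ell^-,\omega(1)^2\}.$$

*The same statement holds with $\ell^+$ and $\limsup$ in place of $\ell^-$ and $\liminf$.*

*Proof.* Let $\Gamma^2$ be the right-hand side in the case considered. Call $\rho>0$ *admissible* if $\Gamma^2\le\delta^4\eta\,\omega(\rho)^3/\rho$. In the first case all small $\rho$ are admissible. In the second there are arbitrarily small admissible $\rho$.

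We apply Lemma 4.2 with $H_k=\delta\omega(\tau_k)$. By concavity, $H_k$ satisfies (a) whenever $\tau_k$ does. In both cases $\omega(t)/t\to\infty$ as $t\downarrow0$, so (b) holds if $\tau_1$ is small. Condition (c) holds whenever $\tau_k$ is admissible and $\Gamma_k\le\Gamma$.

An *ascent* at a small admissible scale $\rho$ is a block of indices on which $\tau_k=\rho$, while $\Gamma_k$ rises from $\rho^3$ to $\Gamma$ by the rule

$$\Gamma_{k+1}=\min\{(1+\delta)\Gamma_k,\ \Gamma_k+b\rho,\ \Gamma\}.$$

It has $O(\log(1/\rho)+1/\rho)$ indices, and so contributes $O(\omega(\rho))$ to $\sum H_k\tau_k$. Here and below the constants are independent of the scale. Both the ascent and its reversal satisfy (a)–(d).

In the first case, make one ascent at a small scale $\rho$. Then keep $\Gamma_k=\Gamma$ and let $\tau_{k+1}=(1-\delta)\tau_k$. We have $\sum H_k\tau_k=O(\omega(\rho))$, so (a)–(e) hold for small $\rho$. Thus $\|g_k\|\ge\Gamma$ for all large $k$.

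In the second case, choose admissible scales $\rho_1>\rho_2>\cdots$ with $\sum\omega(\rho_j)$ as small as we wish. For each $j$ in turn, make an ascent at scale $\rho_j$, reverse it, and pass to the next scale by

$$\tau_{k+1}=\max\{(1-\delta/3)\tau_k,\ \rho_{j+1}\},\qquad\Gamma_k=\tau_k^3.$$

This passage satisfies (a). For small $\rho_1$ it satisfies (d), and also (c), since (b) gives $\delta\eta H_k^3/\tau_k\ge\tau_k^2\ge\Gamma\tau_k^3$. It contributes $O(\rho_j\omega(\rho_j))$ to $\sum H_k\tau_k$. So (e) holds as well, and $\|g_k\|\ge\Gamma$ at the end of every ascent. □

Theorems 3.3 and 4.3 together give the exact form of Theorem 3.5 of [12].

**Corollary 4.4.** *Fix a modulus $\omega$ and the parameters $c,\eta,c_1,c_2$. Consider all infinite runs of RSPDCGs on all functions satisfying H1 and H2($\omega$), in all dimensions.*

*(a) All of them satisfy $\|g_k\|\to0$ if and only if $\lim_{t\downarrow0}\omega(t)/t^{1/3}=0$.*

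*(b) All of them satisfy $\liminf\|g_k\|=0$ if and only if $\liminf_{t\downarrow0}\omega(t)/t^{1/3}=0$.*

Finally, the exponent in Theorem 3.4 cannot be improved for $\nu<1$.

**Theorem 4.5.** *Let $1/3<\nu<1$ and $L>0$. There is $C'>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are $f\in C^1(R^2)$ with gradient of modulus $Lt^\nu$ and a run of RSPDCGs such that $\Delta\le L$ and*

$$\|g_k\|\ge\varepsilon\quad\text{for all }k\le C'\varepsilon^{-2(1+\nu)/(3\nu-1)}.$$

*Proof.* Fix $\tau_1\in(0,\delta/2]$ with $(\eta+1/\eta)\tau_1^{1-\nu}\le\delta^2L$. Define $\tau_*$ by $\delta^4\eta L^3\tau_*^{3\nu-1}=\varepsilon^2$, and let $N=\lfloor\tau_*^{-1-\nu}/2\rfloor$. Take $\varepsilon$ so small that $\tau_*\le\tau_1$ and $\varepsilon\le\min\{\tau_1,\eta\tau_1,\delta L\}$. For $1\le k\le N$, put

$$\tau_k=\max\{(1-\delta)^{k-1}\tau_1,\ \tau_*\},\qquad H_k=\delta L\tau_k^\nu,\qquad\Gamma_k=\Gamma=\varepsilon.$$

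Conditions (a)–(d) of Lemma 4.2 follow directly from these choices. Condition (e) holds because

$$\sum_{k=1}^NH_k\tau_k\le\delta L\big(\tau_1/\delta+N\tau_*^{1+\nu}\big)\le\delta L.$$

The lemma gives $|f|\le L/2$ and $\|g_k\|\ge\varepsilon$ for $k\le N$, and $N$ has the stated order. □

## 5. Conclusions and Remarks

Under Wolfe line searches, the RSPDCGs algorithm drives the gradients to zero on the whole class given by H1 and H2($\omega$) exactly when $\omega(t)=o(t^{1/3})$. When $\eta\ell^\pm\le\omega(1)^2$, Theorem 4.3 also shows that the corresponding bound in (4) is sharp up to a factor depending only on $c$ and $c_2$.

For Lipschitz gradients, (14) has the usual order $\varepsilon^{-2}$. For $1/3<\nu<1$ it exceeds the order $\varepsilon^{-(1+\nu)/\nu}$ attained by first-order regularization methods ([2], Cartis et al., 2017). Theorem 4.5 shows that this loss is a property of the algorithm itself.

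Our examples choose freely among the steps that the Wolfe conditions allow, so they do not describe a particular line search code. Theorem 4.1 shows that neither uniform convexity nor the strong Wolfe conditions lower the Hölder threshold $1/3$. The examples of Section 4.2 use the standard conditions (8), and we leave open whether strong Wolfe steps improve the exponent in (14). The test (5) removes the threshold at the cost of at most one inner product per iteration. We have not studied its numerical performance.
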